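\documentclass[preprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage{chngcntr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Em}{\mathrm{E}_{\mu}}
\newcommand{\trN}{\operatorname{tr}_N}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{When Long-Memory Learning on a Spin-Glass Landscape\\ Self-Organizes to Critical Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulations suggest that agents learning on a Sherrington--Kirkpatrick landscape organize themselves to critical branching. We prove such a result in the limit of many agents followed by long memory, for learning from a blank slate with bounded exploration temperatures. The choice rule is either softmax, with temperatures that may depend on the couplings, or clipped linear, with independent temperatures. If no temperature is below $1$, every population that forms persistent strategies has branching ratio exactly one. The bulk spectrum of its Jacobian then ends at the stability boundary, and its linear response decays with exponent $-3/2$. All populations with temperatures in $[1,2]$ are critical, with no need for selection. For the linear rule, criticality extends to every common temperature $0<T<2$, and the fraction of undecided agents is exactly $T^2/4$. For that rule the floor $1$ is also sharp: a colder minority can be trapped by the reaction of a warm majority, leaving the population frozen but subcritical.
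\end{abstract}

\maketitle

\section{\label{sec:intro}Introduction}

A system shows self-organized criticality (SOC) when it reaches a critical state over a whole range of its parameters \cite{btw,bs,zapperi}. Whether this happens to heterogeneous agents with conflicting goals is the subject of a recent study by Lesmana, Feng, Chen and Lai \cite{evosk}. Their model, {\tt EvoSK}, adds replacement of the least-fit agent to the Sherrington--Kirkpatrick ({\tt SK}) learning game of Ref.~\cite{skgame}. From simulations and heuristic arguments they propose that the population settles where the Jacobian of learning is marginally stable, that this is also where ergodicity breaks, and that cascades there have the exponent $-3/2$ of critical branching. Can such a state be derived from the learning rule, and what draws the population to it?

Marginal stability has long been predicted for glasses \cite{at,ck,mw}, for the naive mean-field equations whose solutions are the equilibria of the {\tt SK} game \cite{bsy}, and for random ecosystems \cite{bbc}. The closest theorems concern spherical spin glasses. Sellke \cite{sellke} showed that Langevin dynamics in pure models approaches the threshold energy at low temperature. Huang and Sellke \cite{hs} showed that in mixed models without a field it finds no strictly stable well on bounded time scales; they also showed that low-degree algorithms miss the gapped states of the Ising model. On the sphere, the bulk Hessian spectrum is a semicircle shifted by a single number. In a game it depends on $N$ susceptibilities chosen by the dynamics, detailed balance fails, and, as we will see, frozen states with a strictly stable bulk can be reached.

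We take the number of agents to infinity and then the memory time to infinity, with temperatures bounded away from $0$ and $\infty$. We treat the softmax rule and a clipped linear rule, the latter with temperatures independent of the couplings. There are three results. First, if no temperature is below $1$, an explicit function of the temperature distribution separates a subcritical phase of random play from a frozen phase, and the \emph{entire} frozen phase is critical. Its branching ratio is one and its linear response has exponent $-3/2$. Second, under the linear rule a homogeneous population is critical at every $0<T<2$, and a fraction $T^2/4$ of its agents stays undecided. Third, under the same rule the floor $1$ cannot be lowered, because a colder minority can freeze while the population stays subcritical.

The proof confines the system from both sides. To exclude subcritical states we adapt the many-replica argument of Huang and Sellke \cite{hs}. To exclude supercritical states we expand the response to sampling noise in a sum over trees with no negative terms. The same trees turn out to form a Galton--Watson process, which gives the exponent.

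\section{\label{sec:model}Model}

\subsection{SK Games with Heterogeneous Temperatures}

The couplings form a symmetric $N\times N$ matrix with $J_{ii}=0$ and independent entries $J_{ij}\sim\mathcal N(0,1/N)$ for $i<j$. Agent $i$ has a temperature $T_i\in[T_-,T_+]$, where $0<T_-\le T_+<\infty$ are fixed, and an incentive $Q_i(t)$ with $Q_i(0)=0$. Its intention $m_i$, action $\sigma_i$ and update are
\begin{equation}
\begin{aligned}
m_i(t)&=\phi\big(Q_i(t)/T_i\big),\qquad \sigma_i(t)=\sign[m_i(t)-U_i(t)],\\
Q(t+1)&=(1-\alpha)Q(t)+\alpha J\sigma(t).
\end{aligned}
\label{eq:dyn}
\end{equation}
The $U_i(t)$ are uniform on $[-1,1]$ and independent of each other and of $(J,T)$, so $\sigma_i$ has conditional mean $m_i$. The memory time is $1/\alpha$. Throughout, we work in one of two settings.

\emph{Softmax rule.} Here $\phi=\tanh$, as in Refs.~\cite{evosk,skgame}. The temperatures may depend on $J$ in any way. They may, for example, come from an earlier evolutionary run on the same landscape, provided they lie in $[T_-,T_+]$.

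\emph{Linear rule.} Here $\phi(x)=\max\{-1,\min\{1,x\}\}$, the choice rule obtained from a quadratic penalty in place of an entropic one. The temperatures are drawn independently from a fixed law, independently of $J$.

With the susceptibilities $\chi_i=\phi'(Q_i/T_i)/T_i$, the learning Jacobian of Ref.~\cite{evosk} is
\begin{equation}
M=(1-\alpha)\mathbb I+\alpha J\diag(\chi).
\end{equation}
Its eigenvalues are $1-\alpha+\alpha\nu$, where $\nu$ runs over the real eigenvalues of $J\diag(\chi)$. For small $\alpha$ the stability boundary is $\nu=1$.

\subsection{Limit States and Their Branching Ratio}

For each $\alpha$, fix a finite window of at least $\alpha^{-2}$ consecutive steps. It may be arbitrarily late or long, but does not depend on $N$. Let $t$ be uniform in this window and let $\mu_t=N^{-1}\sum_i\delta_{(Q_i(t),T_i)}$. A \emph{limit state} $\mu$ is any subsequential limit in law of $\mu_t$, taken as $N\to\infty$ and then as $\alpha\to0$. Such limits exist because the incentives are bounded in mean square. All statements about $\mu$ hold almost surely, for every choice of windows and subsequences. We write $\Em$ for the average over an agent drawn from $\mu$.

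Replacing one agent per step, as {\tt EvoSK} does, leaves the limit states unchanged (Lemma~\ref{lem:robust}). On these time scales, selection can matter only through the temperatures that it has already produced.

We call a limit state \emph{frozen} if $q:=\Em m^2>0$. Lemmas~\ref{lem:equil} and~\ref{lem:conc} explain the name. A run keeps its intentions for any fixed number of memory times, with self-overlap $q$, while independent runs on the same landscape have overlap zero. This is the sense in which ergodicity is broken in this paper.

Stability is governed by the convex function
\begin{equation}
\Phi(x)=\sum_{k\ge0}x^k\,\Em\chi^{k+1},\qquad x\ge0,
\end{equation}
which equals $\Em[\chi/(1-x\chi)]$ wherever it is finite. Let $g$ be the smallest solution of $\Phi(g)=g$, whose existence is part of Theorem~\ref{thm:main}, and set
\begin{equation}
\kappa=\frac{\chi}{1-g\chi},\qquad b=\Em\kappa^2 .
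\end{equation}
The \emph{reaction} $g$ is the field that returns to an agent per unit change of its own intention, and $\kappa$ is the agent's susceptibility including this echo. In linear response, a change $\delta$ at site $j$ produces changes $\kappa_iJ_{ij}\delta$, whose squares add up to $b\delta^2$. We therefore call $b$ the \emph{branching ratio}. The condition $b=1$ is of de~Almeida--Thouless type \cite{at}.

The following observables converge jointly with $\mu$ (Appendix~\ref{sec:cascade}). With $\trN=N^{-1}\operatorname{Tr}$ and $\chi$ read as a diagonal matrix, they are the spectral distribution of $J\chi$, whose upper edge we denote by $\nu_*$, and
\begin{equation}
a_p=\lim\trN\big[\chi(J\chi)^{2p}\big],\qquad r(s)=\lim\trN\big[\chi M^{\lfloor s/\alpha\rfloor}\big].
\label{eq:obs}
\end{equation}
Both describe an agent's linear response to a kick of its own incentive: $a_p$ after $2p$ generations of the cascade, and $r(s)$ after $s$ memory times. The edge $\nu_*$ is a bulk quantity and ignores a vanishing fraction of eigenvalues.

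\section{\label{sec:results}Emergent Criticality, Cascades, and Self-Trapping}

\subsection{Two Constraints on the Learned State}

\begin{theorem}\label{thm:main}
For either rule and any $0<T_-\le T_+<\infty$, every limit state has the following properties.
\begin{enumerate}
\item[(a)] The reaction $g$ exists, $0<g\le1$, $g\chi<1$ $\mu$-almost everywhere, and $b\le1$.
\item[(b)] If $q>0$, then $\Phi(x)\ge x$ for all $0<x<T_-$.
\end{enumerate}
Consequently, a frozen state has $b=1$ or $g\ge T_-$.
\end{theorem}

Part (a) says that the graph of $\Phi$ meets the diagonal. Part (b) says that in a frozen state it cannot dip below the diagonal before $T_-$. If the contact comes before $T_-$, it must be a tangency, and the slope there is $b$. The other possibility, $g\ge T_-$, is that an agent's own echo can match or exceed its temperature. We call this \emph{self-trapping}.

\subsection{Critical Cascades}

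Call a limit state \emph{critical} if $b=1$ and $\kappa$ is bounded.

\begin{proposition}\label{prop:gw}
In every limit state, $\pi_k=g^{k-1}\Em\chi^{k+1}$, $k\ge0$, is a probability distribution with mean $b$. If $S$ is the total size of a Galton--Watson tree with this offspring law, then
\begin{equation}
a_p=g\,\mathbb P(S=p+1),
\end{equation}
and $\nu_*\le1$. In a critical state, $\nu_*=1$ and, as $p,s\to\infty$,
\begin{equation}
a_p\sim\sqrt{\frac{g}{4\pi\,\Em\kappa^3}}\;p^{-3/2},\qquad
r(s)\sim\sqrt{\frac{g}{2\pi\,\Em\kappa^3}}\;s^{-3/2}.
\label{eq:laws}
\end{equation}
\end{proposition}

This gives an exact form to the link between the Jacobian and branching proposed in Ref.~\cite{evosk}. The cascade here is that of linear response. We make no claim about the flip counts or the fitness-threshold avalanches measured there.

\subsection{A Critical Phase Beyond the Edge}

The next theorem shows that criticality requires no tuning.

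\begin{theorem}\label{thm:phase}
For either rule, suppose that $T_-\ge1$, and put
\begin{equation}
\Delta=\inf_{0<x<1}\Big[\Em\frac1{T-x}-x\Big].
\end{equation}
If $\Delta<0$, then $q=0$ and $b<1$. If $\Delta\ge0$, the state is critical. If $\Delta>0$, it is also frozen. In particular, every frozen state is critical, and every population with temperatures in $[1,2]$ is critical.
\end{theorem}

The number $\Delta$ depends only on the distribution of temperatures. The edge of ergodicity breaking is $\Delta=0$, or $T=2$ for a homogeneous population. Beyond the edge the intentions grow until the susceptibilities have dropped just enough to restore $b=1$. Under the softmax rule, no assignment of temperatures in $[1,2]$ avoids this outcome, even one made with full knowledge of $J$.

\subsection{Low Temperatures}

\begin{theorem}\label{thm:low}
Suppose that $T_+<2$. Then every limit state is frozen.
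\begin{enumerate}
\item[(a)] Under the linear rule with $T_+<2T_-$, the state is critical. If all agents have the same temperature $T\in(0,2)$, the fraction playing mixed strategies is
\begin{equation}
\mu(|m|<1)=T^2/4 .
\label{eq:quarter}
\end{equation}
\item[(b)] Under the softmax rule with a common temperature $T\in(0,2)$,
\begin{equation}
\Em(1-m^2)^2\le T^2\le4\,\Em(1-m^2).
\end{equation}
\end{enumerate}
\end{theorem}

Equation~\eqref{eq:quarter} is the largest number of undecided agents compatible with bulk stability. It is the counterpart, for learning, of the saturation of May's bound predicted for ecosystems in Ref.~\cite{bbc}.

\subsection{Freezing Without Criticality}

Heterogeneous temperatures allow a third kind of state.

\begin{theorem}\label{thm:trap}
Consider the linear rule. For every $T_c\in(0,1)$ there is $T_w>2$ such that the following holds for all sufficiently small $\theta>0$. If each agent has temperature $T_c$ with probability $\theta$ and $T_w$ otherwise, then every limit state satisfies
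\begin{equation}
q\ge\theta,\qquad g>T_c,\qquad b<1,\qquad \nu_*\le2/T_w<1 .
\end{equation}
\end{theorem}

The warm majority adjusts to each cold agent and so rewards it for keeping its action. The cold agents lock into pure strategies and drop out of the Jacobian. A similar creation of double wells by a reaction field appears in mean-field models of structural glasses \cite{kuhn}. For the linear rule, the floor $T_-\ge1$ is therefore the best possible for the implication ``frozen implies critical.''

\section{Conclusions}

In the long-memory limit, learning on the {\tt SK} landscape has a critical phase. Where Theorems~\ref{thm:phase} and~\ref{thm:low}(a) give criticality, a marginal Jacobian, a unit branching ratio and the exponent $-3/2$ all follow from one tangency of $\Phi$. Sampling noise removes the population from states with extensively many unstable directions. In the absence of self-trapping, its continuous dependence on that same noise keeps it out of frozen states that are strictly stable. Selection plays no part in either step.

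Several questions remain open. For softmax agents colder than $1$ we prove the alternative in Theorem~\ref{thm:main} but do not decide it. Our limits do not cover fixed $\alpha$, temperature distributions that reach zero, or evolutionary times of order $N$, all of which occur in the simulations of Ref.~\cite{evosk}. We also do not address whether the critical state maximizes reward.

\appendix
\setcounter{equation}{0}
\counterwithout*{equation}{section}
\renewcommand{\theequation}{S\arabic{equation}}

\section{\label{sec:method}Method}

We use $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$, $\|u\|^2=\langle u,u\rangle$ and $\bar u=N^{-1}\sum_iu_i$. Scalar functions act on vectors coordinatewise. Since $\|J\|_{\rm op}\to2$ in probability, we restrict to $\|J\|_{\rm op}\le3$, and we likewise discard other sets of $J$ of vanishing probability. Constants $C$ never depend on $N$ or $\alpha$, and $\alpha$ is assumed small.

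Define the averaged action $y$ by $y(0)=0$ and $y(t+1)=(1-\alpha)y(t)+\alpha\sigma(t)$. Then $Q=Jy$, $y\in[-1,1]^N$, and
\begin{equation}
y(t+1)=y(t)+\alpha z(y(t))+\alpha\eta(t),\qquad z(y)=\phi(Jy/T)-y .
\label{eq:y}
\end{equation}
Here $\eta=\sigma-m$ is a martingale difference whose coordinates have conditional variance at most one. The residual $z$ is $C$-Lipschitz on $\mathbb R^N$.

\subsection{Learning stays near equilibria}

\begin{lemma}\label{lem:equil}
If $t$ is uniform in a window of at least $\alpha^{-2}$ steps, then for every $k\ge0$,
\[
\E\|z(y(t))\|^2\le C\alpha,\qquad \E\|y(t+k)-y(t)\|^2\le C\alpha(1+\alpha k)^2,
\]
with $C$ depending only on $T_\pm$. The second bound also holds for $Q$ and $m$.
\end{lemma}

\begin{proof}
We add a residual term to Hopfield's Lyapunov function \cite{hopfield}. Let $I(u)=\int_0^u\phi^{-1}$, which is convex and bounded on $[-1,1]$. For $m=\phi(Jy/T)$ put
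\[
F(y)=\overline{T I(m)}-\tfrac12\langle m,Jm\rangle,\qquad V(y)=F(y)+\tfrac12T_-\|z(y)\|^2 .
\]
Take a second point $y'$, with intentions $m'$, and let $d=m'-m$. Because $(Jy')_i/T_i$ is a subgradient of $I$ at $m_i'$,
\begin{equation}
F(y')-F(y)\le\langle J(y'-m),d\rangle+\tfrac32\|d\|^2 .
\label{eq:F}
\end{equation}
Since $\|d\|\le C\|y'-y\|$, it follows that
\begin{equation}
V(y')-V(y)\le C\big(\|z(y)\|+\|y'-y\|\big)\|y'-y\| .
\label{eq:flat}
\end{equation}

Now let $y'=y+\alpha z$, with $z=z(y)$, be one noiseless step. Then $y'-m=-(1-\alpha)z$. As $\phi$ is nondecreasing and $1$-Lipschitz, $\alpha\langle Jz,d\rangle\ge T_-\|d\|^2$. Equation~\eqref{eq:F} gives $F(y')-F(y)\le-T_-\|d\|^2/(2\alpha)$. Also $z(y')=(1-\alpha)z+d$, so $\|z(y')\|^2\le(1-\alpha)\|z\|^2+\|d\|^2/\alpha$. Hence
\[
V(y')\le V(y)-\tfrac12\alpha T_-\|z\|^2 .
\]

During $n=\lceil1/\alpha\rceil$ noiseless steps, $\|z\|$ changes by at most a constant factor in either direction, so $V$ falls by at least $\|z\|^2/C$. By Gronwall's inequality, the noisy path ends within mean-square distance $C\alpha$ of the noiseless one. Applying Eq.~\eqref{eq:flat} at the endpoint and absorbing the cross term gives
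\[
\E V(y(t+n))\le\E V(y(t))-C^{-1}\E\|z(y(t))\|^2+C\alpha .
\]
The function $V$ is bounded. Averaged over the window, the two $V$ terms therefore differ by at most $Cn\alpha^2$, which proves the first claim. The second follows by summing Eq.~\eqref{eq:y} and applying the first claim to shifted windows.
\end{proof}

Since $\|Q\|\le\|J\|_{\rm op}(\|m\|+\|z\|)$, every limit state obeys
\begin{equation}
\Em Q^2\le4q .
\label{eq:Q}
\end{equation}
In particular, $q=0$ implies $Q=0$ and $\chi=1/T$.

\subsection{Traces as sums over trees}

The susceptibilities depend on $J$, so our random matrix estimates must hold for all diagonal matrices at once.

For a rooted plane tree with $p$ edges, let $v_0,\dots,v_{2p}$ be its contour walk. For diagonal matrices $D_j$ define
\begin{equation}
\mathcal T(D_0,\dots,D_{2p})=\sum_{\text{trees}}\ \prod_{v}\trN\prod_{j:\,v_j=v}D_j ,
\end{equation}
and put $\mathcal T(D_0,\dots,D_k)=0$ for odd $k$. For entries in a bounded interval $[0,B]$, $\mathcal T$ is nonnegative, nondecreasing in every entry, and Lipschitz for $\|\cdot\|$ uniformly in $N$.

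\begin{lemma}\label{lem:wick}
For fixed $k$ and $B$, in probability,
\[
\sup\big|\trN[D_0JD_1\cdots JD_k]-\mathcal T(D_0,\dots,D_k)\big|\to0,
\]
where the supremum is over diagonal matrices with entries in $[0,B]$.
\end{lemma}

\begin{proof}
For deterministic $D_j$, Wick's formula shows that the mean trace is $\mathcal T+O(1/N)$, uniformly in the $D_j$, since only non-crossing pairings contribute at leading order \cite{agz}. On the convex set $\|J\|_{\rm op}\le3$, the trace is $CN^{-1/2}$-Lipschitz in the Frobenius norm of $J$. A Lipschitz extension has the same mean up to $o(1)$. By Gaussian concentration \cite{ledoux}, it deviates from that mean by $\varepsilon$ with probability at most $2e^{-\varepsilon^2N^2/C}$. An entrywise $\varepsilon$-net for the $D_j$ has $e^{O(N)}$ points, so a union bound finishes the proof.
\end{proof}

For a bounded random variable $c\ge0$, let
\begin{equation}
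a_p[c]=\sum_{\text{trees with $p$ edges}}\ \prod_v\E c^{\,k(v)+1},
\label{eq:ap}
\end{equation}
where $k(v)$ is the number of children of $v$. This equals $\mathcal T(D,\dots,D)$ when $c$ has the empirical law of the entries of $D$.

\begin{lemma}\label{lem:tree}
Suppose that $G(w)=\sum_pa_p[c]w^p$ is finite for all $0\le w<1$. Then $G(1)\le1$, and $G(1)$ is the smallest nonnegative solution of $x=\sum_kx^k\E c^{k+1}$. Moreover $G(1)c<1$ almost surely, and $\E[c^2/(1-G(1)c)^2]\le1$.
\end{lemma}

\begin{proof}
We may assume $c\not\equiv0$. Decomposing a tree at its root gives $G=\sum_k(wG)^k\E c^{k+1}=\E\kappa_w$, where $\kappa_w=c/(1-wGc)$. All coefficients are nonnegative, so we may differentiate termwise:
\[
G'=(G+wG')\,\E\kappa_w^2 .
\]
As $G'$ is finite and $G>0$, this forces $w\E\kappa_w^2<1$, and hence $wG^2<1$. Let $w\uparrow1$ and use monotone convergence. For minimality, note that the sums over trees of bounded height are the iterates of the fixed-point map started at zero.
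\end{proof}

\subsection{Soft modes are few}

The next lemma is a version, for arbitrary diagonal terms, of a bound of Subag on spherical Hessians \cite{subag}.

\begin{lemma}\label{lem:soft}
For $B,\gamma>0$ there is $K$ such that the following holds with probability tending to one. For every $u\in(0,B]^N$, the matrix $J-\diag(1/u)$ has fewer than $K$ eigenvalues above $\bar u+\gamma$.
\end{lemma}

\begin{proof}
Add independent $\mathcal N(0,2/N)$ diagonal entries to $J$ to form $J^+$. This changes $J$ by $o(1)$ in operator norm. For Euclidean unit vectors $v,v'$,
\[
\E(v^{\top}J^+v-v'^{\top}J^+v')^2=\tfrac4N[1-(v\cdot v')^2]\le\tfrac4N|v-v'|^2 .
\]
The Sudakov--Fernique inequality, in its form for processes with equal means \cite{adler}, gives for fixed $u$ and a standard Gaussian vector $\zeta$
\[
\E\lambda_{\max}\big(J^+-\diag(1/u)\big)\le\E\max_{v\in\mathbb R^N}\sum_i\Big(\frac{2\zeta_iv_i}{\sqrt N}-\frac{v_i^2}{u_i}\Big)=\bar u .
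\]
The sum of the $K$ largest eigenvalues thus has mean at most $K\bar u$. It is $\sqrt K$-Lipschitz in the Frobenius norm, so it exceeds $K(\bar u+\gamma/2)$ with probability at most $e^{-NK\gamma^2/16}$.

Rounding each $u_i$ up to a multiple of $\gamma/4$ increases the matrix and raises $\bar u$ by at most $\gamma/4$. There are at most $\lceil4B/\gamma\rceil^N$ rounded vectors. A union bound over them succeeds when $K$ is large.
\end{proof}

\section{\label{sec:robust}Robustness to Replacement and Resampling}

Until the last step of this appendix, $\alpha$ and $t$ are fixed.

\subsection{A few agents cannot change the outcome}

A \emph{$\delta$-perturbation} of a run is any sequence $\sigma'(s)\in[-1,1]^N$, $s\le t$, with the following property. Let $y'$ be its averaged action and $m'=\phi(Jy'/T)$. At each step, apart from at most $\delta N$ exceptional agents, $\sigma_i'=\sign(m_i'-U_i)$ whenever $|m_i'-U_i|>\delta$.

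\begin{lemma}\label{lem:robust}
For every $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one uniformly in $(J,T)$, all $\delta$-perturbations satisfy $\|y'(t)-y(t)\|\le\varepsilon$. In particular, replacing $o(N)$ agents by any rule does not change the limit states.
\end{lemma}

\begin{proof}
By Hoeffding's inequality on a grid, with probability tending to one the following holds for all $s\le t$ and $x\ge0$: the fraction of agents with $|m_i(s)-U_i(s)|\le x$ is at most $x+N^{-1/4}$.

Let $d_s=\|y(s)-y'(s)\|$. An agent whose two actions differ at step $s$ is exceptional, or has $|m_i-m_i'|>d_s^{2/3}$, or has $|m_i-U_i|\le d_s^{2/3}+\delta$. By Markov's inequality, the second group has fraction at most $Cd_s^{2/3}$. Therefore
\[
d_{s+1}\le d_s+C\big(\delta+N^{-1/4}+d_s^{2/3}\big)^{1/2},\qquad d_0=0,
\]
and the claim follows by induction. For the last assertion, count the replaced agents as exceptional.
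\end{proof}

\begin{lemma}\label{lem:conc}
Fix $(J,T)$ and a bounded number of runs. Suppose that their noises are coupled so that the joint noise histories of different agents are independent. Let $X$ be a bounded function of their vectors $y(t)$ that is Lipschitz for $\|\cdot\|$, with constants independent of $N$. Then $X-\E X\to0$ in probability, uniformly in $(J,T)$ and the coupling. Also $\E m(t)=0$, so independent runs have overlap tending to zero.
\end{lemma}

\begin{proof}
The sets on which $X$ is at most, or at least, its median each have probability at least $1/2$. By concentration in product spaces \cite{ledoux}, with probability tending to one each set can be reached by changing the noise of at most $N^{3/4}$ agents. By Lemma~\ref{lem:robust}, this changes $X$ by $o(1)$. Finally, $U\mapsto-U$ reverses the whole trajectory, since $\phi$ is odd and $Q(0)=0$.
\end{proof}

\subsection{No accumulation at the corners of the linear rule}

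We use the following standard form of dynamical mean-field theory \cite{montanariwu,han}. Let $\omega_i$ be bounded, i.i.d.\ and independent of $J$. Suppose that $h(s)=J\sigma(s)$ and $\sigma_i(s)=f_s(h_i(0),\dots,h_i(s-1),\omega_i)$, where the $f_s$ are smooth with bounded derivatives. On a finite time interval, the empirical law of the agents converges in probability to that of
\begin{equation}
h(s)=\xi(s)+\sum_{s'<s}R(s,s')\sigma(s'),\qquad \sigma(s)=f_s(h(0),\dots,h(s-1),\omega).
\label{eq:dmft}
\end{equation}
Here $\xi$ is a centered Gaussian process independent of $\omega$, with covariance $\E[\sigma(s)\sigma(s')]$, and $R(s,s')=\E[\partial\sigma(s)/\partial\xi(s')]$.

\begin{lemma}\label{lem:atom}
Under the linear rule, $\mu(|Q|=T)=0$. Thus, for both rules, $\chi$ is continuous $\mu$-almost everywhere.
\end{lemma}

\begin{proof}
Replace $\sign$ and $\phi$ in Eq.~\eqref{eq:dyn} by smooth, odd, nondecreasing approximations, so that the new run is a $\delta$-perturbation of the old one. Equation~\eqref{eq:dmft} applies to it, with $\omega=(T,U)$.

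We claim that $R$ and the covariance of $\xi$ have nonnegative entries. Suppose this holds before time $s$. Given $T$, each $\sigma(s')$ with $s'\le s$ is then an odd, nondecreasing function of $(\xi(0),\dots,\xi(s-1),-U)$. This gives $R(s,s')\ge0$. Nondecreasing functions of nonnegatively correlated Gaussians are nonnegatively correlated \cite{pitt}, and adjoining independent variables preserves this property. Hence $\E[\sigma(s)\sigma(s')]\ge0$, which proves the claim.

Put $Z=\sum_{s<t}\alpha(1-\alpha)^{t-1-s}\xi(s)$, a Gaussian of variance $v=\E y(t)^2$. If $v>0$, write $\xi(s)=\beta_sZ+\xi^\perp(s)$ with $\xi^\perp$ independent of $Z$. By the claim, $\beta_s\ge0$. Given $(\xi^\perp,\omega)$, the incentive $Q(t)$ is therefore $Z$ plus a nondecreasing function of $Z$. It has density at most $(2\pi v)^{-1/2}$, so
\[
\sqrt v\;\mathbb P\big(\,\big||Q(t)|-T\big|<\varepsilon\big)\le2\varepsilon .
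\]
The event is open, and the bound does not depend on $\delta$, $t$ or $\alpha$. Let $\delta\to0$ using Lemma~\ref{lem:robust}, and then $\alpha\to0$ using Lemma~\ref{lem:equil}. We obtain $\sqrt q\,\mu(||Q|-T|<\varepsilon)\le2\varepsilon$. This proves the lemma when $q>0$, and Eq.~\eqref{eq:Q} proves it when $q=0$.
\end{proof}

\section{\label{sec:theory}Theoretical Analysis of the Critical Phase}

The analysis has four steps. We exclude supercritical states, exclude frozen subcritical states without self-trapping, identify the cascade, and read off the phase diagram.

\subsection{Why the learned state is not supercritical}

An unstable Jacobian would amplify the sampling noise exponentially in time, whereas Lemma~\ref{lem:equil} allows only polynomial growth. We compare the two.

For the softmax rule let $\ell=\phi'$. For the linear rule let $\ell(x)=\min\{1,j(1-|x|)_+\}$, with $j$ a fixed positive integer. In both cases $\ell$ is Lipschitz, $0\le\ell\le\phi'$ almost everywhere, and $\ell\le C(1-\phi^2)$. Set $c=\ell(Q/T)/T$. We will show that
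\begin{equation}
\E\,a_p[c]\le C(p+1)^{3/2}\quad\text{for all }p\ge0,
\label{eq:poly}
\end{equation}
where $a_p[c]$ is computed under $\mu$, the expectation is over $\mu$, and $C$ may depend on $\ell$ but not on $p$.

Fix $p$, and put $s_0=4p+2$ and $n=\lfloor s_0/\alpha\rfloor$. Constants in $O(\cdot)$ may depend on $p$. Expectations include the uniform time $t$.

\emph{(a) The noise can be made Gaussian.} Condition on the run up to the choice of $\sigma(t)$, and let $\Gamma=\diag(1-m(t)^2)$. The variables
\[
\tilde\eta_i(k)=\sign[m_i(t)-U_i(t+k)]-m_i(t)
\]
are independent and centered, with variances $\Gamma_{ii}$. Each $\eta_i(t+k)-\tilde\eta_i(k)$ is a martingale difference with conditional variance at most $2|m_i(t+k)-m_i(t)|$. By Lemma~\ref{lem:equil}, the mean of this bound over agents and runs is $O(\sqrt\alpha)$ for $k\le n$.

By Skorokhod embedding, the partial sums of $\tilde\eta_i$ can be realized as $B_i(\tau_{i,k})$, with independent Brownian motions $B_i$. The stopping times have i.i.d.\ increments with mean $\Gamma_{ii}$ and uniformly bounded variance. Thus
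\[
\E[B_i(\tau_{i,k})-B_i(k\Gamma_{ii})]^2=\E|\tau_{i,k}-k\Gamma_{ii}|\le C\sqrt k .
\]
Together, these estimates provide independent standard Gaussian vectors $\zeta_k$, independent of the past, with
\[
\max_{k\le n}\E\Big\|\alpha\sum_{l<k}\big[\eta(t+l)-\Gamma^{1/2}\zeta_l\big]\Big\|^2=O(\alpha^{3/2}).
\]
Let $\psi$ be a mollification of $\phi$ on scale $\alpha$, so that $|\psi-\phi|\le\alpha$, $0\le\psi'\le1$ and $\psi'\ge\ell-C\alpha$. Define $\tilde y_0=y(t)$ and
\[
\tilde y_{k+1}=(1-\alpha)\tilde y_k+\alpha\psi(J\tilde y_k/T)+\alpha\Gamma^{1/2}\zeta_k .
\]
Gronwall's inequality gives $\E\|\tilde y_k-y(t+k)\|^2=O(\alpha^{3/2})$ for $k\le n$. With Lemma~\ref{lem:equil},
\begin{equation}
\E\|\tilde y_k-\tilde y_0\|^2\le Cs_0^2\alpha+O(\alpha^{3/2}).
\label{eq:disp}
\end{equation}

\emph{(b) Fluctuations bound the response.} Let $\Xi=\alpha\sum_{k<n}\Gamma^{1/2}\zeta_k$, so that $\E\|\Xi\|^2\le s_0\alpha$. Put $D_k=\diag(\psi'(J\tilde y_k/T)/T)$ and $A_k=(1-\alpha)\mathbb I+\alpha D_kJ$. Gaussian integration by parts, followed by the Cauchy--Schwarz inequality and Eq.~\eqref{eq:disp}, yields
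\begin{equation}
\alpha\sum_{k<n}\E\trN[A_{n-1}\cdots A_{k+1}\Gamma]
=\frac{\E\langle\tilde y_n-\tilde y_0,\Xi\rangle}{\alpha}\le Cs_0^{3/2}+O(\alpha^{1/4}).
\label{eq:ibp}
\end{equation}

\emph{(c) The response has no cancellations.} Expand the products on the left of Eq.~\eqref{eq:ibp}. At fixed $\alpha$ there are finitely many terms. By Lemma~\ref{lem:wick}, each is nonnegative up to an error that vanishes as $N\to\infty$. We may therefore keep only those with exactly $2p$ factors of $J$. Their coefficients add up to
\[
\sum_{l<n}\binom l{2p}\alpha^{2p+1}(1-\alpha)^{l-2p}=\mathbb P\big(\mathrm{Bin}(n,\alpha)\ge2p+1\big).
\]
The waiting time for $2p+1$ successes has mean $s_0/(2\alpha)$, so Markov's inequality shows that this probability is at least $1/2$.

Evaluate $c$ at time $t$. Entrywise, $\Gamma\ge c/C$ and $D_k\ge c-C|J(\tilde y_k-\tilde y_0)|-C\alpha$. By monotonicity and continuity of $\mathcal T$, and by Eq.~\eqref{eq:disp}, each retained trace has mean at least $\E a_p[c]/C-O(\sqrt\alpha)-o(1)$, with $a_p[c]$ computed under $\mu_t$. This is a bounded continuous functional of $\mu_t$. Letting $N\to\infty$ and then $\alpha\to0$ proves Eq.~\eqref{eq:poly}.

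\emph{(d) Conclusion.} By Eq.~\eqref{eq:poly}, almost surely $\sum_pa_p[c]w^p<\infty$ for all $w<1$. Lemma~\ref{lem:tree} gives $\sum_pa_p[c]\le1$. For the linear rule, let $j\to\infty$ and use monotone convergence. In both cases $\sum_pa_p[\chi]\le1$. Lemma~\ref{lem:tree}, applied to $\chi$, now gives all of Theorem~\ref{thm:main}(a) except $g>0$, which is settled below.

\subsection{Why a frozen state cannot be subcritical without self-trapping}

As in Ref.~\cite{hs}, we rerun the dynamics many times with partly resampled noise. The results are approximate equilibria that differ in many orthogonal directions. Lemma~\ref{lem:soft} will not allow so many.

\emph{(a) Setting up a contradiction.} Suppose that, with positive probability, $q>0$ and $\Phi(x)<x$ for some $x<T_-$. By Lemma~\ref{lem:atom} we can approximate $\phi'$ from above by Lipschitz functions. Passing to a countable family of choices, we find fixed $x\in(0,T_-)$, $\gamma>0$ and a Lipschitz function $\ell$ with $\phi'\le\ell\le1$, such that the open set of measures defined by
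\begin{equation}
q>\gamma,\qquad \Em\frac c{1-xc}<x-4\gamma,\qquad\text{where } c=\ell(Q/T)/T,
\label{eq:open}
\end{equation}
has positive probability.

Take $K$ from Lemma~\ref{lem:soft} with this $\gamma$ and $B=1/(T_--x)$, and set $L=\lceil2(3+\gamma)K/\gamma\rceil$. We will choose $\varrho>0$ small, and then $\delta\le\varrho$ smaller. Constants $C$ may depend on $x$ and $\ell$.

By Lemma~\ref{lem:equil} and the definition of a limit state, there are $\alpha$ and $t$ with the following property. Along a sequence $N\to\infty$, with probability bounded away from zero, $\mu_t$ satisfies Eq.~\eqref{eq:open} and $\|z\|\le\delta$. For each such $N$, fix $(J,T)$ for which the conclusion of Lemma~\ref{lem:soft} holds and the conditional probability of this event is bounded away from zero. By Lemma~\ref{lem:conc}, a run then satisfies at time $t$, with probability tending to \emph{one},
\begin{equation}
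\|m\|^2\ge\gamma/2,\qquad \overline{c/(1-xc)}\le x-3\gamma,\qquad\|z\|\le2\delta .
\label{eq:typical}
\end{equation}

\emph{(b) A simplex of equilibria.} Draw one noise history for each agent. Form $2L$ runs, in each of which every agent's history is independently redrawn with probability $\lambda$. The function $\E\|m^1-m^2\|^2$ is continuous in $\lambda$. It vanishes at $\lambda=0$. At $\lambda=1$ it equals $2\E\|m\|^2\ge\gamma-o(1)$, because $\E m=0$. If $\varrho^2<\gamma/2$, we can thus choose $\lambda$ so that it equals $\varrho^2$.

By Lemma~\ref{lem:conc}, there is an outcome in which all runs satisfy Eq.~\eqref{eq:typical} and all distances $\|m^a-m^{a'}\|$, $a\ne a'$, equal $\varrho+o(1)$. The vectors $v_a=m^{2a}-m^{2a-1}$, $1\le a\le L$, then obey
\begin{equation}
\langle v_a,v_{a'}\rangle=\varrho^2\,\mathbf 1_{a=a'}+o(1).
\label{eq:gram}
\end{equation}
Since $Q=J(m-z)$, we also have $\|Q^a-Q^1\|\le C\varrho$.

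\emph{(c) One matrix controls all the differences.} Closeness in mean square does not justify linearizing every coordinate, so we bound secant slopes instead. With $c_i$ evaluated in run $1$, put
\[
\chi_i^*=\min\Big\{\frac1{T_-},\ c_i+\varrho+\frac{\operatorname{Lip}(\ell)}{T_-^2}\max_a|Q_i^a-Q_i^1|\Big\}.
\]
This bounds the slope of $\phi(\,\cdot\,/T_i)$ between any two of the $Q_i^a$. Hence
\[
\langle v_a,v_a/\chi^*\rangle\le\langle v_a,Q^{2a}-Q^{2a-1}\rangle\le\langle v_a,Jv_a\rangle+C\delta\varrho .
\]
In other words, $H=J-\diag(1/\chi^*)$ satisfies
\begin{equation}
\langle v_a,Hv_a\rangle\ge-C\delta\varrho\qquad(1\le a\le L).
\label{eq:softv}
\end{equation}

\emph{(d) There are too many soft directions.} Let $u=\chi^*/(1-x\chi^*)\in(0,B]^N$. As $\|\chi^*-c\|\le C\sqrt L\,\varrho$, a small choice of $\varrho$ ensures $\bar u\le x-2\gamma$. Since $H=J-\diag(1/u)-x\mathbb I$, Lemma~\ref{lem:soft} shows that $H$ has fewer than $K$ eigenvalues above $-\gamma$. None exceeds $3$. Thus $H\le-\gamma\mathbb I+(3+\gamma)\Pi$, where $\Pi$ is a projection of rank below $K$.

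By Eq.~\eqref{eq:gram}, $\sum_a\|\Pi v_a\|^2\le K\varrho^2+o(1)$. Our choice of $L$ therefore gives
\[
\sum_a\langle v_a,Hv_a\rangle\le-\tfrac12\gamma L\varrho^2+o(1).
\]
This contradicts Eq.~\eqref{eq:softv} once $\delta<\gamma\varrho/(4C)$. Theorem~\ref{thm:main}(b) follows.

To finish the theorem, note that $\chi\not\equiv0$. This follows from Eq.~\eqref{eq:Q} if $q=0$, and from part (b) if $q>0$. Hence $g>0$. If $q>0$ and $g<T_-$, then $g$ is an interior minimum of the smooth function $\Phi(x)-x$ on $(0,T_-)$, so $b=\Phi'(g)=1$. \qed

\subsection{\label{sec:cascade}The cascade as a branching process}

We prove Proposition~\ref{prop:gw}. By Lemmas~\ref{lem:wick} and~\ref{lem:atom}, the traces $\trN(J\chi)^k$ and $\trN[\chi(J\chi)^k]$ converge jointly with $\mu$. Their limits vanish for odd $k$, and $a_p=a_p[\chi]$. As $\|J\chi\|_{\rm op}$ is bounded, the spectral distribution converges to a symmetric law, and the binomial expansion of $M^{\lfloor s/\alpha\rfloor}$ gives
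\begin{equation}
r(s)=e^{-s}\sum_pa_p\frac{s^{2p}}{(2p)!}.
\label{eq:poisson}
\end{equation}

\emph{(a) The tree weights are probabilities.} We have $\sum_k\pi_k=\Phi(g)/g=1$ and $\sum_kk\pi_k=\Em\kappa^2=b$. A plane tree with $p$ edges has $p+1$ vertices, so its Galton--Watson probability is
\[
\prod_v\pi_{k(v)}=g^{-1}\prod_v\Em\chi^{k(v)+1}.
\]
Summing over trees and using Eq.~\eqref{eq:ap} gives $a_p=g\,\mathbb P(S=p+1)$.

\emph{(b) The tree weights determine the edge.} The symmetric matrix $W=\chi^{1/2}J\chi^{1/2}$ has the same eigenvalues as $J\chi$, and $\trN[\chi(J\chi)^{2p}]=\trN[\chi W^{2p}]$. From $\chi\le1/T_-$ and $W^2\le(9/T_-)\chi$ we get
\[
\tfrac19T_-\trN W^{2p+2}\le\trN[\chi W^{2p}]\le T_-^{-1}\trN W^{2p}.
\]
Therefore $\nu_*=\lim_pa_p^{1/(2p)}$, which is at most $1$ by (a).

\emph{(c) The exponent.} In a critical state the offspring law has mean one, all $\pi_k$ are positive, and the variance is $\sum_kk(k-1)\pi_k=2g\,\Em\kappa^3<\infty$. The Otter--Dwass formula \cite{janson} states that $\mathbb P(S=n)=n^{-1}\mathbb P(X_1+\dots+X_n=n-1)$ for independent offspring numbers $X_i$. The local central limit theorem gives
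\[
\mathbb P(S=n)\sim(4\pi g\,\Em\kappa^3)^{-1/2}n^{-3/2}.
\]
This is the first law in Eq.~\eqref{eq:laws}, and it implies $\nu_*=1$. The Poisson weights in Eq.~\eqref{eq:poisson} are exponentially concentrated at $2p\sim s$, and the even ones have total mass tending to $1/2$. This gives the second law. \qed

\subsection{The three phases}

We use twice that $b=1$ implies $\Phi(x)\ge x$ for all $x\ge0$, since a convex function lies above its tangent.

\emph{(a) Proof of Theorem~\ref{thm:phase}.} Let $\Phi_0(x)=\Em(T-x)^{-1}$. On $(0,1)$ we have $\Phi\le\Phi_0$, with equality if $q=0$.

If $\Delta<0$, then $\Phi(x)<x$ for some $x<1\le T_-$. Theorem~\ref{thm:main}(b) gives $q=0$, and convexity gives $b<1$.

If $\Delta\ge0$, then $\Phi(x)\ge x$ on $(0,1)$. This follows from Theorem~\ref{thm:main}(b) when $q>0$, and from $\Phi=\Phi_0$ when $q=0$. If $g<1$, tangency gives $b=1$, and $\kappa\le1/(1-g)$. If $g=1$, then $1=(\Em\kappa)^2\le b\le1$, so $b=1$ and $\kappa\equiv1$. In both cases the state is critical.

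If $q=0$, letting $x\uparrow g$ in $\Phi_0(x)-x$ shows that $\Delta\le0$. Thus $\Delta>0$ implies $q>0$. Finally, if all temperatures lie in $[1,2]$, then $\Phi_0(x)\ge1/(2-x)\ge x$, so $\Delta\ge0$. \qed

\emph{(b) Proof of Theorem~\ref{thm:low}.} If $q=0$, then $\chi=1/T$, so $g<T_+$ and $g=\Em\kappa\ge1/(T_+-g)$. This requires $T_+\ge2$. Hence $q>0$.

Under the linear rule, $\kappa$ is either $0$ or $1/(T-g)$, and the second case has positive mass. Thus $g<T_+$ and
\[
1\ge\Em\kappa^2\ge\frac{\Em\kappa}{T_+-g}=\frac g{T_+-g}.
\]
It follows that $g\le T_+/2<T_-$, so the state is critical by Theorem~\ref{thm:main}. At a common temperature, let $f=\mu(|m|<1)$. The equations $g=f/(T-g)$ and $1=f/(T-g)^2$ give $g=T/2$ and $f=T^2/4$.

Under the softmax rule, $\chi=(1-m^2)/T$. The first inequality is $\Em\chi^2\le b\le1$. The second follows from $T/2\le\Phi(T/2)\le2\,\Em\chi$. \qed

\emph{(c) Proof of Theorem~\ref{thm:trap}.} Since $T_c(2-T_c)<1$, we can choose $T_w>2$ with $T_c(T_w-T_c)<1$. By Eq.~\eqref{eq:Q},
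\[
q\le\theta+\Em Q^2/T_w^2\le\theta+4q/T_w^2,
\]
so $q=O(\theta)$. The mass $f$ of warm agents with $|m|<1$ is therefore at least $1-\theta-q=1-O(\theta)$.

From $g=\Phi(g)\ge f/(T_w-g)$ we obtain $g(T_w-g)\ge f>T_c(T_w-T_c)$ for small $\theta$. The function $x(T_w-x)$ increases on $[0,1]$, so $g>T_c$.

An undecided cold agent would have $g\chi=g/T_c>1$, which Theorem~\ref{thm:main}(a) forbids. Thus almost every cold agent has $|m|=1$ and $\chi=0$, and $q\ge\theta$. Now $\chi\le1/T_w$ almost everywhere. Hence $\Phi(1)\le1/(T_w-1)<1$, and $b<1$ by convexity. There are at most $4^p$ plane trees with $p$ edges, so $a_p\le4^pT_w^{-2p-1}$ and $\nu_*\le2/T_w$. \qed

\begin{thebibliography}{99}
\bibitem{btw} P. Bak, C. Tang, and K. Wiesenfeld, Phys. Rev. Lett. \textbf{59}, 381 (1987).
\bibitem{bs} P. Bak and K. Sneppen, Phys. Rev. Lett. \textbf{71}, 4083 (1993).
\bibitem{zapperi} S. Zapperi, K. B. Lauritsen, and H. E. Stanley, Phys. Rev. Lett. \textbf{75}, 4071 (1995).
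\bibitem{evosk} N. S. Lesmana, L. Feng, K. Chen, and C. H. Lai, Self-organization to the edge of ergodicity breaking in a complex adaptive system, arXiv:2604.15669.
\bibitem{skgame} J. Garnier-Brun, M. Benzaquen, and J.-P. Bouchaud, Unlearnable games and ``satisficing'' decisions: A simple model for a complex world, Phys. Rev. X \textbf{14}, 021039 (2024).
\bibitem{at} J. R. L. de Almeida and D. J. Thouless, J. Phys. A \textbf{11}, 983 (1978).
\bibitem{ck} L. F. Cugliandolo and J. Kurchan, J. Phys. A \textbf{27}, 5749 (1994).
\bibitem{mw} M. M\"uller and M. Wyart, Annu. Rev. Condens. Matter Phys. \textbf{6}, 177 (2015).
\bibitem{bsy} A. J. Bray, H. Sompolinsky, and C. Yu, J. Phys. C \textbf{19}, 6389 (1986).
\bibitem{bbc} G. Biroli, G. Bunin, and C. Cammarota, Marginally stable equilibria in critical ecosystems, New J. Phys. \textbf{20}, 083051 (2018).
\bibitem{sellke} M. Sellke, The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses, Commun. Pure Appl. Math. \textbf{77} (2024).
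\bibitem{hs} B. Huang and M. Sellke, Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427.
\bibitem{kuhn} R. K\"uhn, A solvable model of a glass, arXiv:cond-mat/9607225.
\bibitem{hopfield} J. J. Hopfield, Proc. Natl. Acad. Sci. USA \textbf{81}, 3088 (1984).
\bibitem{agz} G. W. Anderson, A. Guionnet, and O. Zeitouni, \emph{An Introduction to Random Matrices} (Cambridge University Press, 2010).
\bibitem{ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon} (American Mathematical Society, 2001).
\bibitem{subag} E. Subag, Following the ground states of full-RSB spherical spin glasses, Commun. Pure Appl. Math. \textbf{74}, 1021 (2021).
\bibitem{adler} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry} (Springer, 2007), Sec.~2.2.
\bibitem{montanariwu} A. Montanari and Y. Wu, Statistically optimal first order algorithms: A proof via orthogonalization, arXiv:2201.05101.
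\bibitem{han} Q. Han, Entrywise dynamics and universality of general first order methods, Ann. Statist. \textbf{53} (2025).
\bibitem{pitt} L. D. Pitt, Positively correlated normal variables are associated, Ann. Probab. \textbf{10}, 496 (1982).
\bibitem{janson} S. Janson, Simply generated trees, conditioned Galton--Watson trees, random allocations and condensation, Probab. Surv. \textbf{9}, 103 (2012).
\end{thebibliography}

\end{document}
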